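# Faster Hyperlink Regression via Fixed-Entry Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman hyperlink regression (BHLR) predicts the weight of a $U$-tuple of $p$-dimensional data vectors. It is trained by stochastic gradient descent (SGD) on minibatches whose tuples share $v$ *fixed entries*. The stochastic gradient is unbiased for every $v\in\{0,\ldots,U-1\}$, and the existing convergence theorem does not distinguish between these choices. We ask whether $v$ matters, and show that it changes the cost of learning polynomially. For a rank-one model with Gaussian data vectors and $U\ge3$, finding the true feature from a random start requires $p^{\alpha+o(1)}$ sampled tuples, where
$$\alpha=\max\Big\{r-1,\ \frac{r(U-1)}{r+U-2}\Big\},\qquad r=U-v .$$
The cost thus falls from $p^{U-1}$ for independent tuples to nearly $p$ when all entries but one are fixed. We also determine the exponent under a polynomial limit on the batch size. Larger minibatches can reduce the *total* number of tuples, continuously for $v=U-1$ and with a jump for $1\le v\le U-2$. The lower bounds hold for arbitrary adaptive step sizes and batch sizes, except that the case $2\le r<1+\sqrt{U-1}$ uses a condition linking the batch size to the parameter norm.

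## 1 Introduction

Relational data often record interactions among three or more objects, such as the authors of a paper. The strength of an interaction among $U$ objects is called a *hyperlink weight*, and predicting it from the objects' data vectors is called *hyperlink regression*. Okuno and Shimodaira [OS20] introduced Bregman hyperlink regression (BHLR), which fits a symmetric similarity function to the weights by minimizing a Bregman divergence.

Since $n$ data vectors form about $n^U$ tuples, BHLR is computed by minibatch SGD. The sampler of [OS20] has a parameter with no counterpart in ordinary regression. It first draws $v$ data vectors and places them in every tuple of the minibatch, and then draws the other $U-v$ entries separately for each tuple. The case $(U,v)=(2,1)$ corresponds to the negative sampling of skip-gram [MSC+13], and $v=0$ gives independent tuples. Theorem 2 of [OS20] uses unbiasedness to show that the gradient of the loss approaches zero, at the same rate for every $v$.

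This leaves two questions.

The first is whether $v$ affects learning at all. Sharing entries makes the stochastic gradient noisier, so a variance-based analysis favors $v=0$. However, a small gradient does not mean that anything has been learned. For $U\ge3$, a random initial point in high dimension is already nearly stationary, and most of the work is spent on leaving it. With independent samples, leaving a plateau of this order takes about $p^{U-1}$ samples [BGJ21].

The second is how $v$ interacts with the batch size. With independent samples, larger minibatches reduce the number of iterations but not the total number of samples [ADK+24].

We answer both questions for the rank-one, linear-feature case of the similarity function used in the experiments of [OS20]. The key observation is that much of the noise created by the fixed entries points along the unknown true feature, with a random sign.

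### 1.1 Contribution

1. In Section 2.3, we decompose the stochastic gradient near the origin. Its mean does not depend on $v$, but the fixed entries create one helpful and one harmful noise term.

2. In Sections 4.1 and 4.2, we determine the **exponent of the sampling cost** for every $U\ge3$ and every $v$, with batch sizes up to $p^\kappa$ for every $\kappa>0$ apart from one critical value. Theorem 1 is a lower bound for adaptive schedules, even those that know the true parameter. Theorem 2 attains it by a schedule that observes only the norms of the iterates.

3. In Section 4.3, we show that the gain already occurs with a **constant step size and a constant batch size**. For $U\ge4$, $v=U-1$ and batch size $b\le\sqrt p$, the number of iterations is $(p/b)^{U-1}p^{o(1)}$, compared with at least $p^{U-1-o(1)}/b$ for independent tuples.

### 1.2 Organization

Section 2 describes the model and the sampler, and Section 3 reviews related works. Section 4 states the main theorems, and Section 5 concludes. All proofs are in Appendix A.

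## 2 BHLR and Its Minibatch Sampling

In this section, we specify the model in Section 2.1 and the algorithm in Section 2.2. In Section 2.3, we explain what the fixed entries change.

### 2.1 Problem Setting

We fix $U\ge3$ and let $p\to\infty$. A tuple is written as $X=(x_1,\ldots,x_U)$ with $x_u\in\mathbb R^p$, and $\sigma$ is the sigmoid function. The following conditions are assumed throughout.

**(C-1) Data.** The data vectors are i.i.d. $N(0,I_p)$. The weights are binary and conditionally independent, with mean
$$\mu_*(X)=\tfrac12\{1+F(z_1,\ldots,z_U)\},\qquad z_u:=\langle\theta_*,x_u\rangle,\qquad\|\theta_*\|=1 .$$
Here $F:\mathbb R^U\to[-1,1]$ is a fixed measurable function that is symmetric, odd in each argument, and positive on $(0,\infty)^U$.

**(C-2) Similarity function.** The model is $\mu_\theta(X)=\sigma(s_\theta(X))$ with $s_\theta(X):=\prod_{u=1}^U\langle\theta,x_u\rangle$. The parameter set $\Theta$ is the closed ball of a fixed radius $R$ around the origin.

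**(C-3) Divergence.** The generating function $\varphi$ is $C^3$ on $(0,1)$ with $\varphi''>0$, and $\mu(1-\mu)\varphi''(\mu)$ is bounded.

By (C-3), the function $\psi(s):=\varphi''(\sigma(s))\sigma'(s)$ is positive, bounded and $C^1$. This condition covers the logistic, Kullback–Leibler, $\beta$-, quadratic, exponential and dual logistic divergences. These are all the divergences in Table 1 of [OS20] that admit binary weights.

**Example 1 (Correctly specified model).** $F=\tanh(z_1\cdots z_U/2)$ gives $\mu_*=\mu_{\theta_*}$.

**Example 2 (Parity hypernetwork).** $F=\operatorname{sign}(z_1\cdots z_U)$ divides the nodes into two groups by a hyperplane. A tuple is linked when an even number of its nodes belong to the negative group.

The ranking of tuples by $\mu_\theta$, and hence the ROC–AUC score, depends only on the direction of $\theta$. We therefore measure progress by the *overlap*
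$$m(\theta):=\langle\theta,\theta_*\rangle/\|\theta\| .$$
The goal is to make $m(\theta)^U$ close to $1$. The power accounts for the fact that $\pm\theta_*$ are equivalent when $U$ is even.

### 2.2 Minibatch SGD with Fixed Entries

Let $v\in\{0,\ldots,U-1\}$, and let $r:=U-v$ be the number of *free* entries. A minibatch of size $b$ is drawn as follows.

1. Draw the fixed entries $X_{\rm fix}=(x_1,\ldots,x_v)$ independently from $N(0,I_p)$.
2. Complete them independently to $b$ *negative* tuples $X_j^-$, whose free entries are independent $N(0,I_p)$ vectors.
3. Complete them independently to $b$ *positive* tuples $X_j^+$, whose free entries are conditioned on the weight being $1$.

Since $F$ is odd in each argument, a random completion has weight $1$ with probability exactly $1/2$. The free entries in step 3 thus have density $1+F$ with respect to the Gaussian law. The stochastic gradient and the update are
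$$\tilde g(\theta)=\frac1b\sum_{j=1}^b\Big\{\big(\sigma(s_\theta)\psi(s_\theta)\nabla s_\theta\big)(X_j^-)-\tfrac12\big(\psi(s_\theta)\nabla s_\theta\big)(X_j^+)\Big\},\qquad
\theta_{t+1}=\mathcal Q_\Theta\big(\theta_t-\gamma_t\tilde g(\theta_t)\big),\tag{1}$$
where $\mathcal Q_\Theta$ is the projection onto $\Theta$, and each iteration uses a new minibatch of size $b_t$. The marginal law of each tuple does not depend on $v$. Hence $\mathbb E\tilde g(\theta)$ is the gradient of the expected Bregman divergence between $\mu_*$ and $\mu_\theta$ for every $v$.

This is the large-$n$ form of Algorithm 1 in [OS20], with index set $[n]^U$, equal numbers of positive and negative samples, and $\eta=1$. More precisely, run that algorithm with the fraction of positive completions in its gradient formula replaced by its limit $1/2$, and generate its positive tuples by rejection sampling. Up to a rescaling of the step size, it agrees with (1) until some node is drawn twice. In a run with total batch size $N$, this has probability $O(N^2/n)$. Our theorems therefore apply to it when $n\gg N^2$.

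The initial point $\theta_0$ is uniform on a sphere of radius $\rho_0\in(0,R]$. A *schedule* specifies $\rho_0$, which may depend on $p$, and chooses $\gamma_t\ge0$ and $b_t\in\mathbb N$ as functions of the past, before the $t$-th minibatch is drawn. We write $m_t:=m(\theta_t)$ and call
$$N_t:=b_0+\cdots+b_{t-1}$$
the *cost* of $\theta_t$.

### 2.3 What the Fixed Entries Change

Let $\mathbb E_0$ denote expectation when the entries of a tuple are independent Gaussian vectors, and put
$$W:=\mathbb E_0[F\,z_{v+1}\cdots z_U\mid X_{\rm fix}],\qquad\lambda:=U\,\mathbb E_0[F\,z_1\cdots z_U]>0 .$$
The variable $W$ is bounded, has the sign of $z_1\cdots z_v$, and has a law that does not depend on $p$. We write $\|Z\|_{L^k}:=(\mathbb E\|Z\|^k)^{1/k}$.

**Proposition 1.** *Fix $L\ge1$ and $k\ge2$. Let $\theta=\rho\vartheta$ with $\|\vartheta\|\le L$, and put $y:=\langle\vartheta,\theta_*\rangle$, $a_i:=\langle\vartheta,x_i\rangle$ and $A:=a_1\cdots a_v$. Then*
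$$-\tilde g(\theta)=\tfrac12\psi(0)\rho^{U-1}(\Gamma+\mathcal E),\qquad\Gamma:=\frac1b\sum_{j=1}^b\{\nabla s_\vartheta(X_j^+)-\nabla s_\vartheta(X_j^-)\},$$
*where $\|\mathcal E\|_{L^k}\le C\sqrt p\,\rho^U$ and $\mathbb E\Gamma=\lambda y^{U-1}\theta_*$. Moreover,*
$$\Gamma=rWA\,y^{r-1}\theta_*\;+\;Wy^r\sum_{i\le v}\frac A{a_i}x_i\;+\;Z,\tag{2}$$
*where $\mathbb E[Z\mid X_{\rm fix}]=0$, $\mathbb E\|Z\|^2\le Cp/b$ and $\|\langle Z,\theta_*\rangle\|_{L^k}\le C/\sqrt b$. The constant $C$ does not depend on $p$, $b$, $\rho$ or $\vartheta$.*

See Appendix A.2 for the proof.

The decomposition (2) gives an informal explanation of our results. At overlap $m$, the mean of $\Gamma$ has size $m^{U-1}$. The first term of (2) is also parallel to $\theta_*$, but has the larger size $m^{r-1}$. Its sign is nearly random, which does not prevent it from moving the parameter away from zero overlap. It competes with the sampling noise $Z$, of norm $\sqrt{p/b}$, and with the second term, of norm $\sqrt p\,m^r$. Hence, for $v\ge1$, a large step changes the overlap roughly as
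$$m\ \longmapsto\ \min\Big\{\sqrt{b/p}\;m^{r-1},\ \frac1{m\sqrt p}\Big\}.\tag{3}$$
Starting from $m=p^{-1/2}$, this map makes progress when $b\gg p^{r-1}$, and its maximum value is $b^{1/(2r)}/\sqrt p$. From overlap $m$, small steps finish the task at cost $p\,m^{4-2U}$. The theorems below show that this accounting is sharp.

## 3 Related Works

- **Samplers for relational data.** The effect of a sampler on the objective being minimized is studied in [VAZ+19, DA21]. Here the objective is the same for all $v$. In tensor factorization, $v=U-1$ is known as fiber sampling and is used in block-randomized gradient methods [FIW+20].

- **Independent samples.** Ben Arous, Gheissari and Jagannath [BGJ21] showed that online SGD needs about $p^{k-1}$ samples when the population loss is flat to order $k\ge3$ at zero overlap. Their lower bound assumes a small step size. The same total arises for large minibatches [ADK+24], and further lower bounds for SGD are given in [BS26]. Our exponent $U-1$ for $v=0$ is the one these works lead one to expect, and our Lemma 4 adapts the drift-and-martingale argument of [BGJ21]. The new results concern $v\ge1$.

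- **Faster variants.** Smoothing the loss achieves about $p^{k/2}$ samples in single-index models, matching the lower bound for correlational statistical queries [DNGL23]. Reusing minibatches can help further by exploiting nonlinear functions of the response [DTA+24], but every function of a binary weight is affine. Our exponents for $v=U-2$ and $v=U-1$ are strictly below $U/2$, with the loss unchanged and no tuple reused.

- **Dependent samples.** The closest work in spirit is that of Cornacchia, Mikulincer and Mossel [CMM26], where SGD learns juntas from random-walk samples. It uses a temporal-difference loss, and shows that large-batch training with standard pointwise losses does not share the gain. In our setting the gain occurs for pointwise losses and grows with the batch size.

- **Ideas used here.** That anisotropic gradient noise helps to leave strict saddle points is shown in [DKLH18]. Learning features through a few large steps is due to [BES+22, DKL+23]. Random slices of a tensor are used for initialization in [AGJ14].

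To our knowledge, the dependence of the cost on $v$ has not been studied before.

## 4 Sampling Cost of BHLR

In this section, batch sizes are limited to $b_t\le p^\kappa$, where $\kappa>0$ and $\kappa\ne r-1$. Define
$$h(\kappa):=U-1-\frac{(U-2)\kappa}{r},\qquad\kappa_*:=\frac{r(U-1)}{r+U-2}.$$
Then $h(\kappa_*)=\kappa_*\le r$, and $\kappa_*>r-1$ holds exactly when $r<1+\sqrt{U-1}$. The exponent of the cost is
$$\alpha(v,\kappa):=\begin{cases}U-1&(\kappa<r-1),\\ \max\{r-1,\ \kappa_*,\ h(\kappa)\}&(\kappa>r-1).\end{cases}\tag{4}$$
For $\kappa\ge U$ the limit on the batch size is inactive, and $\alpha=\max\{r-1,\kappa_*\}$ is strictly decreasing in $v$. Table 1 lists these values.

| | $v=0$ | $v=1$ | $v=2$ | $v=3$ | $v=4$ | $v=5$ |
|---|---|---|---|---|---|---|
| $U=3$ | 2 | 4/3 | 1 | | | |
| $U=4$ | 3 | 2 | 3/2 | 1 | | |
| $U=5$ | 4 | 3 | 2 | 8/5 | 1 | |
| $U=6$ | 5 | 4 | 3 | 15/7 | 5/3 | 1 |

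*Table 1: The exponent $\alpha$ with unrestricted batch sizes.*

### 4.1 No Schedule Succeeds Below the Exponent

In one range of parameters we use the following condition, which says that large minibatches are used only while the parameter is small. Within the costs considered here, it holds for every schedule that keeps $\|\theta_t\|\le p^{-1/2}$.

**(C-4)** $b_t\|\theta_t\|^{2U}\le1$ at every iteration.

**Theorem 1.** *Consider any schedule with $b_t\le p^\kappa$, possibly depending on $\theta_*$. If $2\le r<1+\sqrt{U-1}$ and $\kappa>r-1$, assume also (C-4). For every $\varepsilon>0$ there is $\zeta>0$ such that, uniformly over these schedules,*
$$\mathbb P\Big(|m_t|\le p^{-\zeta}\ \text{ for all $t$ with }N_t\le p^{\alpha(v,\kappa)-\varepsilon}\Big)\to1,\qquad(p\to\infty).$$
*In the exceptional range, the assertion holds without (C-4) if $\alpha(v,\kappa)$ is replaced by $r-1$.*

See Appendix A.3 for the proof.

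Theorem 1 places no bound on the step sizes. In particular, no tuning brings independent tuples below the exponent $U-1$. The same is true for $1\le v\le U-2$ as long as $\kappa<r-1$.

### 4.2 The Exponent is Attained

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and all large $p$, there are a schedule with $b_t\le p^\kappa$ satisfying (C-4) and a stopping time $\tau$ such that $N_\tau\le p^{\alpha(v,\kappa)+\varepsilon}$ and*
$$\mathbb P\big(m_\tau^U\ge1-\varepsilon\big)\ \ge\ \begin{cases}1-o(1)&(U\text{ even}),\\ 1/2-o(1)&(U\text{ odd}).\end{cases}$$
*The schedule and the stopping rule do not depend on $\theta_*$ or $F$, and they observe only the norms $\|\theta_t\|$.*

See Appendix A.4 for the proof.

The schedule starts from a polynomially small norm, takes a bounded number of large steps that follow (3), and then uses $b=1$ with a constant step size. For odd $U$, the factor $1/2$ is the probability that the last stage starts in the correct hemisphere.

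Theorems 1 and 2 exhibit three behaviors.

- For $v=0$, the batch size has no effect on the exponent.
- For $1\le v\le U-2$, it has no effect until it reaches $p^{r-1}$. There the exponent jumps from $U-1$ to $\max\{r-1,\,1+(U-2)/r\}$.
- For $v=U-1$, the exponent decreases linearly from $U-1$ to $1$ as $\kappa$ goes from $0$ to $1$. Condition (C-4) is not needed here.

Figure 4 of [OS20] uses $v=1$ for $U=3$. In our model, that choice improves on independent tuples only with batches larger than $p$, whereas $v=2$ improves on them for every $\kappa>0$.

### 4.3 A Constant Step Size Already Gives a Polynomial Gain

Large steps are not needed to observe the effect.

**Theorem 3.** *Let $U\ge4$, $v=U-1$, $0<\kappa\le1/2$ and $\varepsilon\in(0,1)$. Take $\rho_0=p^{-3}$ and the constant batch size $b=\lfloor p^\kappa\rfloor$. There are a constant step size $\gamma=\gamma(p)$ and a number $L$ such that, with probability $1-o(1)$, the first time $\tau$ with $\|\theta_\tau\|\ge L\rho_0$ satisfies*
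$$\tau\le(p/b)^{U-1}p^\varepsilon\qquad\text{and}\qquad m_\tau^U\ge1-\varepsilon .$$

See Appendix A.5 for the proof.

By Theorem 1, this number of iterations is optimal up to an arbitrarily small power of $p$. It scales as $b^{-(U-1)}$, in place of the usual $b^{-1}$. The first term of (2) makes the iterate diffuse along $\theta_*$ at a speed that does not decrease with $b$, while the noise in the other directions is averaged out.

## 5 Conclusion and future works

In this study, we examined the number $v$ of fixed entries in the minibatch sampler of BHLR. It leaves the expected gradient unchanged, yet it moves the cost of finding the true feature from $p^{U-1}$ to nearly $p$. We gave matching upper and lower exponents as functions of $v$ and the batch size.

For $2\le r<1+\sqrt{U-1}$ and unrestricted batch sizes, we have not determined the exponent over schedules that violate (C-4). Our bounds place it in $[r-1,\kappa_*]$.

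Our results concern the direction of a single linear feature, for Gaussian data and large $n$. Extending them to several features, to neural networks, and to datasets in which nodes are sampled repeatedly is left for future work.

## A Proofs

After preliminaries in A.1, we prove Proposition 1 in A.2, the lower bound in A.3, and the upper bounds in A.4 and A.5.

### A.1 Preliminary for proofs

The dimension $p$ is always sufficiently large. Positive constants $c,C$ may change from line to line. They depend only on fixed quantities such as $U,F,\varphi,R,L$ and the moment order $k$.

For independent centered variables and $k\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_jZ_j\Big\|_{L^k}\le C\Big(\sum_j\|Z_j\|_{L^k}^2\Big)^{1/2}.\tag{5}$$
Since $1+F\le2$, any fixed polynomial in unit-vector projections of the entries of a sampled tuple has bounded moments. Given $X_{\rm fix}$, the $2b$ tuples are independent. By (5), a minibatch average of quantities dominated by such a polynomial therefore differs from its conditional mean by $O(b^{-1/2})$ in every $L^k$.

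**Lemma 1.** *Let $|m|\le1/2$ and $\bar m:=\sqrt{1-m^2}$. Let $f:\mathbb R^l\to[-1,1]$ be odd in each argument, let $a_1,\ldots,a_l$ be real numbers, and let $a_1',\ldots,a_l'$ be independent standard normal variables. Then*
$$\big|\mathbb Ef(ma_1+\bar ma_1',\ldots,ma_l+\bar ma_l')\big|\le\prod_{u=1}^l|ma_u| .$$

*Proof.* By oddness, the law of the $u$-th argument may be replaced by the signed measure $\frac12\{N(ma_u,\bar m^2)-N(-ma_u,\bar m^2)\}$. Its total variation norm is $\mathbb P(|a_u'|\le|ma_u|/\bar m)\le\sqrt{2/\pi}\,|ma_u|/\bar m\le|ma_u|$. ∎

### A.2 Proof of Proposition 1

As $\psi$ is bounded and $C^1$,
$$|\psi(s)-\psi(0)|+|2\sigma(s)\psi(s)-\psi(0)|\le C|s| .\tag{6}$$
We have $s_\theta=\rho^Us_\vartheta$, $\nabla s_\theta=\rho^{U-1}\nabla s_\vartheta$ and $\|\nabla s_\vartheta(X^\pm)\|_{L^{2k}}\le C\sqrt p$. The bound on $\mathcal E$ follows from the Cauchy–Schwarz inequality.

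Since $\mathbb E_0[x_u\mid z_u]=z_u\theta_*$,
$$\mathbb E_0[Fs_\vartheta\mid X_{\rm fix}]=WAy^r,\qquad\mathbb E_0[Fs_\vartheta]=\lambda y^U/U .$$
Also $\mathbb E[\Gamma\mid X_{\rm fix}]=\mathbb E_0[F\nabla s_\vartheta\mid X_{\rm fix}]$. Differentiating the two identities in $\vartheta$ gives the first two terms of (2) and the formula for $\mathbb E\Gamma$. The remainder $Z$ is an average of conditionally independent centered terms, which gives its two bounds. ∎

### A.3 Proof of Theorem 1

We first reduce one iteration to three scalar random variables and bound them in Lemma 2. Lemma 3 then gives an inequality valid for every step size, which we sum over the iterations.

Fix $\theta=\rho e\in\Theta$ with $\|e\|=1$ and overlap $|m|\le1/2$. Write $\theta_*=me+\bar me'$, where $e'$ is a unit vector orthogonal to $e$. Enumerate the $v+2br$ data vectors of the minibatch by $i$, with the fixed ones first, and write
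$$x_i=a_ie+a_i'e'+x_i^\perp,\qquad z_i=ma_i+\bar ma_i' .$$
The $x_i^\perp$ are independent standard Gaussian vectors in dimension $p-2$, independent of all the $a_i$ and $a_i'$.

For a tuple $X$, put $\omega(X):=\psi(s_\theta)/2$ if it is positive and $\omega(X):=-\sigma(s_\theta)\psi(s_\theta)$ if it is negative. With $u$ running over the free entries of $X$, and $X$ running over the minibatch, define
$$\Pi(X):=\prod_ua_u,\quad\Pi'(X):=\sum_ua_u'\frac{\Pi(X)}{a_u},\quad D:=\frac1b\sum_X\omega\Pi,\quad D':=\frac1b\sum_X\omega\Pi' .$$
Note that $s_\theta=\rho^UA\Pi$, where $A=a_1\cdots a_v$. We have $-\tilde g(\theta)=\rho^{U-1}\sum_iq_ix_i$, where $q_i=DA/a_i$ for a fixed entry and $q_i=\omega(X)A\Pi(X)/(ba_i)$ for a free entry of $X$. The $q_i$ depend only on the coordinates along $e$. Hence
$$-\tilde g(\theta)=\rho^{U-1}(He+Ge'+S\,\Xi),\tag{7}$$
$$H=UAD,\qquad G=\sum_iq_ia_i'=AD'+\sum_{i\le v}q_ia_i',\qquad S=\Big(\sum_iq_i^2\Big)^{1/2}.$$
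Here $S>0$ almost surely, and $\Xi$ is a standard Gaussian vector orthogonal to $e,e'$ and independent of $(H,G,S)$. Put $H':=H-\mathbb EH$ if $v=0$, and $H':=H$ otherwise.

**Lemma 2.** *Fix $\zeta>0$, and suppose that $|m|\le p^{-\zeta}$ and $b\le p^U$. Let $\Lambda:=1+\sqrt b\,|m|^{r-1}$. There is a deterministic $\nu\ge b^{-1/2}$ such that, for every fixed $k\ge2$,*

- *(a) $|\mathbb EG|\le C|m|^{U-1}$;*
- *(b) $\mathbb P(S\ge c\nu)\ge c$;*
- *(c) $\|G\|_{L^k}+\|H'\|_{L^k}\le C\nu\Lambda$;*
- *(d) $\|G/S\|_{L^k}\le C\Lambda$.*

*If $v\ge1$ and $b\rho^{2U}\le1$, the same assertion also holds with $\Lambda:=b^{1/(2r)}$.*

*Proof.* We begin with two observations. For any integrable function $Q$ of a tuple,
$$\mathbb E\Big[\frac1b\sum_X\omega Q\,\Big|\,X_{\rm fix}\Big]=\mathbb E_0\big[\tfrac12F\psi(s_\theta)Q\mid X_{\rm fix}\big]+\mathbb E_0\big[(\tfrac12-\sigma(s_\theta))\psi(s_\theta)Q\mid X_{\rm fix}\big].\tag{8}$$
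Next, let $n_0$ count the negative tuples all of whose free entries satisfy $1\le|a_u|\le2$. It is binomial with $b$ trials and a constant success probability, and it is independent of $X_{\rm fix}$. When $\rho^U|A|$ is bounded, these tuples have $|\omega|\ge c$. Thus
$$S\ge c|A|\sqrt{n_0}/b\qquad\text{whenever }\rho^U|A|\le1+(2R)^U.\tag{9}$$

*Assertion (a).* The variable $G$ is the average in (8) with $Q=\sum_{u=1}^Ua_u'\prod_{u'\ne u}a_{u'}$. The second term of (8) has mean zero. In the $u$-th summand of the first term, integrate out the $U-1$ variables $a'_{u'}$ with $u'\ne u$ by Lemma 1. This gives (a).

*Assertions (b) and (c).* Put $B:=b^{-1/2}+|m|^{r-1}=\Lambda/\sqrt b$. Put $\bar\rho:=\rho^U$ if $v\ge1$, and $\bar\rho:=0$ if $v=0$.

Apply (8) to $G$, and also to $H$ when $v\ge1$. In each summand of the first term, at least $r-1$ free variables $a'_u$ occur only inside $F$, so Lemma 1 bounds this term by $C|m|^{r-1}$ in $L^k$. The second term is $O(\rho^U)$ in $L^k$, and it vanishes for $G$ when $v=0$. Together with A.1, this gives
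$$\|G\|_{L^k}+\|H'\|_{L^k}\le C(B+\bar\rho).\tag{10}$$
Let $\mathcal A$ be the event that $1\le|a_i|\le2$ for all $i\le v$, which has constant probability. Let $C_0\ge1$ be a large constant.

If $\bar\rho\le C_0B$, take $\nu=b^{-1/2}$. Then (c) follows from (10). Assertion (b) follows from (9) on $\mathcal A\cap\{n_0\ge\mathbb En_0/2\}$.

If $\bar\rho>C_0B$, take $\nu=\rho^U$, so that (c) again follows from (10). Apply (8) with $Q=\Pi$. The first term is $O(|m|^r)$. The integrand of the second term has the constant sign of $-A$. On $\mathcal A$, its absolute value is at least $c\rho^U$ whenever all free $|a_u|$ lie in $[1,2]$. Hence $|\mathbb E[D\mid X_{\rm fix}]|\ge c\rho^U-CB$ on $\mathcal A$, while the conditional variance of $D$ is at most $CB^2$. For large $C_0$, Chebyshev's inequality and $S\ge|DA/a_1|$ give (b).

*Assertion (d).* The fixed entries contribute at most $(\sum_{i\le v}a_i'^2)^{1/2}$ to $|G|/S$. For the free entries, condition on $X_{\rm fix}$ and all the $a_i$, which determines all $q_i$ and $S$. The free $a_i'$ of different tuples are conditionally independent, and those of negative tuples are standard normal.

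Suppose that $|ma_i|\le1/2$ for every $i$. By Lemma 1, the free $a_i'$ of a positive tuple $X$ then have conditional density at most $4$ with respect to the Gaussian law, and their conditional means are at most $2|m|^{r-1}|\Pi(X)/a_i|$ in absolute value. By (5), the centered part of $\sum_{i>v}q_ia_i'/S$ has $L^k$ norm at most $C$. By the Cauchy–Schwarz inequality, its conditional mean has $L^k$ norm at most $C\sqrt b\,|m|^{r-1}$.

The event that some $|ma_i|$ exceeds $1/2$ has probability at most $Cb\exp(-p^{2\zeta}/8)$. It contributes $o(1)$, because $|G|/S\le(\sum_ia_i'^2)^{1/2}$ has $L^{2k}$ norm at most $C\sqrt b$. This proves (d).

*The second value of $\Lambda$.* Let $v\ge1$ and $\rho^U\le b^{-1/2}$, and let $C_1\ge1$ be a large constant. If $\sqrt b\,|m|^r\le C_1$, then $\sqrt b\,|m|^{r-1}\le C_1b^{1/(2r)}$, and the first part applies.

Otherwise, $1/|m|\le b^{1/(2r)}$. Take $\nu=|m|^r$. Since $B+\bar\rho\le3\nu/|m|$, (10) gives (c). By (6), (8), A.1 and the identity $\mathbb E_0[x_u\mid z_u]=z_u\theta_*$,
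$$D=\tfrac12\psi(0)m^rW+\epsilon,\qquad D'=\tfrac12\psi(0)\,r\bar m\,m^{r-1}W+\epsilon',\qquad\|\epsilon\|_{L^k}+\|\epsilon'\|_{L^k}\le Cb^{-1/2}.$$
For suitable constants, each of the events $|W|\ge c$, $|A/a_1|\ge c$ and $|\epsilon|\le Cb^{-1/2}$ has probability at least $0.9$. For large $C_1$, the bound $S\ge|DA/a_1|$ gives (b).

For (d), note that $D'=(r\bar m/m)(D-\epsilon)+\epsilon'$. On the event $\{|A|\le\sqrt b,\ n_0\ge\mathbb En_0/2\}$, (9) gives $S\ge c|A|/\sqrt b$. Combining this with $S\ge|DA/a_1|$, we obtain
$$\frac{|G|}S\le\Big(\sum_{i\le v}a_i'^2\Big)^{1/2}+\frac C{|m|}\big(|a_1|+\sqrt b\,|\epsilon|+\sqrt b\,|\epsilon'|\big).$$
The right-hand side has $L^k$ norm at most $C/|m|$. The complementary event has probability at most $Cb^{-k}$. Since the first part gives $\|G/S\|_{L^{2k}}\le C\sqrt b$, that event contributes at most $C$. ∎

**Lemma 3.** *Under the assumptions of Lemma 2, with either value of $\Lambda$, let $m_{\rm new}$ be the overlap after one iteration. For every fixed integer $k\ge1$, uniformly in the step size,*
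$$\mathbb E\,m_{\rm new}^{2k}\le\Big(1+C\,\frac{b\,m^{2U-4}}p\Big)m^{2k}+C\Big(\frac{\Lambda^2}p\Big)^k .$$

*Proof.* The projection does not change the direction. By (7), the new iterate is a nonzero multiple of
$$(1+\delta H')e+\delta Ge'+\delta S\,\Xi$$
for a deterministic $\delta\in\mathbb R$. For $v=0$ there is at most one exceptional step size, at which the deterministic coefficient of $e$ vanishes. That case follows from the others by bounded convergence.

Define $\phi\in[0,\pi/2]$ by $\tan\phi=|\delta|S\|\Xi\|/|1+\delta H'|$, and put $J:=|G|/(S\|\Xi\|)$. Then
$$|m_{\rm new}|\le\frac{|(1+\delta H')m+\delta\bar mG|}{\{(1+\delta H')^2+\delta^2S^2\|\Xi\|^2\}^{1/2}}\le|m|\cos\phi+J.\tag{11}$$
By Lemma 2(d) and the independence of $\Xi$, we have $\|J\|_{L^{4k}}\le C\Lambda/\sqrt p$.

Put $\iota:=\Lambda/(|m|\sqrt p)$, and let $\iota_0$ be a small constant. If $\iota\ge\iota_0$, then (11) gives $\|m_{\rm new}\|_{L^{2k}}\le C\Lambda/\sqrt p$, and we are done. So assume $\iota<\iota_0$, and put $d:=|\delta|\nu\sqrt p$. Lemma 2(c) gives
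$$\|\delta G/m\|_{L^4}+\|\delta H'/m\|_{L^4}\le Cd\iota.\tag{12}$$
Let $\mathcal G$ be the event that both $|\delta G/m|$ and $|\delta H'/m|$ are at most $\max\{d,1\}/4$. Then $\mathbb P(\mathcal G^c)\le C(\min\{d,1\}\iota)^4$. By Lemma 2(b), for small $\iota_0$ the event $\mathcal G\cap\{S\ge c\nu,\ \|\Xi\|\ge\sqrt p/2\}$ has probability at least $c$. On it, $\tan\phi\ge c\min\{d,1\}$. Hence
$$\mathbb E[\sin^2\phi;\mathcal G]\ge c\min\{d,1\}^2.\tag{13}$$

*Large steps ($d\ge1$).* By (13), $\|\cos\phi\|_{L^{2k}}\le1-c$. Thus (11) gives $\|m_{\rm new}\|_{L^{2k}}\le(1-c+C\iota)|m|\le|m|$ for small $\iota_0$.

*Small steps ($d<1$).* On $\mathcal G$, the variable $Y:=\delta\bar mG/\{m(1+\delta H')\}$ satisfies $|Y|\le1/2$. The first inequality of (11) gives
$$(m_{\rm new}/m)^{2k}\le(1+Y)^{2k}(1-\sin^2\phi)\le1+2kY+CY^2-4^{-k}\sin^2\phi .$$
By (12), $\mathbb E[Y^2;\mathcal G]\le Cd^2\iota^2$. By (12), Lemma 2(a) and $|\delta|\le d\sqrt{b/p}$,
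$$\big|\mathbb E[Y;\mathcal G]\big|\le\Big|\frac{\delta\,\mathbb EG}m\Big|+\mathbb E\Big[\Big|\frac{\delta G}m\Big|;\mathcal G^c\Big]+C\,\mathbb E\Big|\frac{\delta G}m\,\delta H'\Big|\le Cd\sqrt{b/p}\,|m|^{U-2}+Cd^2\iota^2 .$$
On the complement, (11) gives
$$\mathbb E[(m_{\rm new}/m)^{2k};\mathcal G^c]\le\big\|1+J/|m|\big\|_{L^{4k}}^{2k}\,\mathbb P(\mathcal G^c)^{1/2}\le Cd^2\iota^2 .$$
Combining these bounds with (13),
$$\mathbb E(m_{\rm new}/m)^{2k}\le1+Cd\sqrt{b/p}\,|m|^{U-2}-(c-C\iota_0^2)d^2 .$$
Take $\iota_0$ small and maximize the right-hand side over $d$. ∎

**Proof of Theorem 1.** Let $\alpha'$ be the claimed exponent, that is, $\alpha(v,\kappa)$ or, in the last assertion, $r-1$. Note that $\alpha'\le U-1$. We may assume $\varepsilon<\alpha'$. Put $N:=p^{\alpha'-\varepsilon}$. Within this cost, every batch size is at most $p^{\kappa'}$, where $\kappa':=\min\{\kappa,\alpha'-\varepsilon\}$.

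We claim that there are $\Lambda_*\ge1$ and $\varepsilon_1,\zeta>0$ such that $M:=p^{\varepsilon_1}\Lambda_*/\sqrt p$ satisfies the following:

1. $M\le p^{-\zeta}$;
2. Lemma 3 applies with $\Lambda\le\Lambda_*$ whenever $|m|\le M$;
3. $NM^{2U-4}/p\to0$.

If $\kappa'<r-1$, take $\Lambda_*=2$. For small $\varepsilon_1$ we have $p^{\kappa'/2}M^{r-1}\le1$ and $NM^{2U-4}/p\le Cp^{2U\varepsilon_1-\varepsilon}$, so the claim holds.

If $\kappa'\ge r-1$, then $\kappa>r-1$ and $\alpha'=\alpha(v,\kappa)>r-1$. This forces $\kappa_*>r-1$, since otherwise $h(\kappa)\le h(\kappa_*)=\kappa_*\le r-1$. Thus $r<1+\sqrt{U-1}$, and in particular $v\ge1$. Either $r=1$ or (C-4) holds, and in both cases we may take $\Lambda_*=2p^{\kappa'/(2r)}$.

Moreover, $h(\kappa')\ge\alpha'$. This follows from $\kappa'\le\kappa$ if $\alpha'=h(\kappa)$, and from $\kappa'<\kappa_*$ if $\alpha'=\kappa_*$. It implies $h(\kappa')>\kappa'$, and hence $\kappa'<\kappa_*\le r$. Since $M^{2U-4}/p\le Cp^{2U\varepsilon_1-h(\kappa')}$, the claim holds for small $\varepsilon_1$.

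Let $\tau$ be the first $t$ with $|m_t|>M$ or $N_{t+1}>N$. It is a stopping time bounded by $N$, because $b_t$ is determined by the past. Applying Lemma 3 conditionally on the past, and using $\mathbb Em_0^{2k}\le Cp^{-k}$, we obtain
$$\mathbb P(|m_\tau|>M)\le\mathbb E(m_\tau/M)^{2k}\le C\,\frac{NM^{2U-4}}p+C(N+1)p^{-2k\varepsilon_1}.$$
For $k>U/\varepsilon_1$, the right-hand side tends to zero. ∎

### A.4 Proof of Theorem 2

Given a scale $\rho$, we write $\theta=\rho\vartheta$ and parametrize the step size as $\gamma=2\delta\rho^{2-U}/\psi(0)$. By Proposition 1, the update before projection is
$$\vartheta\ \longmapsto\ \vartheta+\delta(\Gamma+\mathcal E).\tag{14}$$
Lemma 4 treats the final stage of small steps, and Lemma 5 treats one large step.

**Lemma 4.** *Fix $\varepsilon_1\in(0,1)$ and $L\ge3$. Start from a point of norm $\rho\le p^{-3}$ whose overlap is at least $\underline m\ge p^{-1/2-\varepsilon_1/4}$. Put*
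$$T:=\lceil p^{1+\varepsilon_1}\underline m^{4-2U}\rceil,\qquad\delta:=\underline m^{2-U}(\log p)/T,\qquad b:=1 .$$
*With probability $1-o(1)$, the norm reaches $L\rho$ within $T$ iterations, and the overlap at that time is at least $\sqrt{1-4/L^2}$.*

*Proof.* Let $\tau$ be the first time with $\|\vartheta_t\|\ge L$, and let $y_t:=\langle\vartheta_t,\theta_*\rangle$. Up to time $\tau$ the projection can act only at the last step, where it does not affect the conclusion, so we ignore it. For $t\le\tau\wedge T$, write
$$\vartheta_t=\vartheta_0+\delta\lambda\sum_{s<t}y_s^{U-1}\,\theta_*+\Delta_t ,$$
where $\Delta_t$ is a martingale plus the accumulated terms $\delta\mathcal E$.

The martingale has second moment at most $C\delta^2pT\le Cp^{-\varepsilon_1}\log^2p$. Its component along $\theta_*$ has second moment at most $C\delta^2T=o(\underline m^2)$. The terms $\delta\mathcal E$ have expected total norm at most $C\delta T\sqrt p\,\rho^U=o(\underline m)$. By the inequalities of Doob and Markov, with probability $1-o(1)$,
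$$\|\Delta_t\|\le1,\qquad|\langle\Delta_t,\theta_*\rangle|\le\underline m/2,\qquad(t\le\tau\wedge T).$$
On this event, put $u_t:=y_0+\delta\lambda\sum_{s<t}y_s^{U-1}$. By induction, $u_t\ge\underline m$, $y_t\ge u_t/2$ and $u_{t+1}\ge u_t+\delta\lambda(u_t/2)^{U-1}$. Thus $u_t$ spends at most $1+C(2^j\underline m)^{2-U}/\delta$ iterations in $[2^j\underline m,2^{j+1}\underline m)$. Since $u_t\le2L$ before time $\tau$, summing over $j$ gives
$$\tau\wedge T\le C\log p+CT/\log p<T .$$
At time $\tau$ we have $y_\tau>0$, and the component orthogonal to $\theta_*$ has norm at most $2$. ∎

We write $Z\asymp_P q$ if both $|Z|/q$ and $q/|Z|$ are bounded in probability.

**Lemma 5.** *Let $v\ge1$. Suppose that the current iterate has norm $\rho\le p^{-3}$ with probability $1-o(1)$, and overlap $m\asymp_Pp^{-\xi}$ with $0<\xi\le1/2$. Let $b=\lfloor p^{\kappa_1}\rfloor$, where*
$$0<\kappa_1\le2r\xi,\qquad\xi':=\frac{1-\kappa_1}2+(r-1)\xi\in(0,\tfrac12).$$
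*After one step with $\delta=p^U$, we have $m_{\rm new}\asymp_Pp^{-\xi'}$ and $\mathbb P(m_{\rm new}>0)\to1/2$. With probability $1-o(1)$, the norm grows by a factor of at most $p^{U+1}$.*

*Proof.* The assumptions give
$$|m|^{r-1}\asymp_Pp^{-\xi'}\sqrt{p/b},\qquad b^{-1/2}=o_P(|m|^{r-1}),\qquad|m|^r=O_P(b^{-1/2}).$$
By (2), it follows that
$$\langle\Gamma,\theta_*\rangle=m^{r-1}\{rWA+o_P(1)\},\qquad\|\Gamma\|=O_P(\sqrt{p/b}).$$
Both $W$ and $A$ have fixed laws with no atom at zero, so $WA\asymp_P1$.

The decomposition (7) applies to $\Gamma$ with $\omega=\pm1$, and gives $\|\Gamma\|\ge S\|\Xi\|$. Keeping only the last entry of each negative tuple, the law of large numbers gives $bS^2\ge A^2(1+o_P(1))$. Hence $\|\Gamma\|\asymp_P\sqrt{p/b}$.

In (14), the vectors $\vartheta/\delta$ and $\mathcal E$ have norm $O_P(p^{-U})=o_P(|m|^{r-1})$. This proves the assertions on the size of $m_{\rm new}$ and on the norm.

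With probability $1-o(1)$, the sign of $m_{\rm new}$ is that of $m^{r-1}\prod_{i\le v}z_ia_i$. Given the past, the pairs $(z_i,a_i)$ are independent Gaussian pairs with correlation $m=o_P(1)$. This sign is therefore asymptotically uniform. ∎

**Proof of Theorem 2.** We first produce an iterate of norm at most $p^{-3}$ whose overlap has an asymptotically uniform sign and satisfies $m\asymp_Pp^{-\xi_*}$, where
$$1+(2U-4)\xi_*\le\alpha(v,\kappa)+\varepsilon/2.\tag{15}$$
If $v=0$ or $\kappa<r-1$, then $\alpha(v,\kappa)=U-1$, and the initial point with $\rho_0=p^{-3}$ serves with $\xi_*=1/2$.

Otherwise, choose $\kappa'\in(r-1,r)$ with $\kappa'\le\kappa$ so close to $\min\{\kappa,\max\{r-1,\kappa_*\}\}$ that
$$\max\{\kappa',h(\kappa')\}\le\alpha(v,\kappa)+\varepsilon/2 .$$
Put $\xi_*:=(1-\kappa'/r)/2$. The left-hand side of (15) then equals $h(\kappa')$.

- If $r=1$, one application of Lemma 5 with $\xi=1/2$ and $\kappa_1=\kappa'$ reaches $\xi_*$.

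- If $r\ge2$, choose $1/2=\xi_0>\xi_1>\cdots>\xi_l=\kappa'/(2r)$ with gaps at most $(\kappa'-r+1)/2$. Lemma 5 moves from $\xi_j$ to $\xi_{j+1}$ with
$$\kappa_1=1+2(\xi_j-\xi_{j+1})+2(r-2)\xi_j .$$
This is admissible, since $0<\kappa_1\le\kappa'\le2r\xi_j$. One more application, with $\xi=\xi_l$ and $\kappa_1=\kappa'$, reaches $\xi_*$.

These steps cost $O(p^{\kappa'})$. Their number is bounded, so $\rho_0=p^{-C}$ with a large $C$ keeps all norms below $p^{-3}$ with probability $1-o(1)$. If this fails, we stop the run.

Now apply Lemma 4 with $\underline m=p^{-\xi_*-\varepsilon_1/4}$, and stop when the norm has grown by the factor $L$ or after $T$ iterations. By (15), the total cost is at most $p^{\alpha(v,\kappa)+\varepsilon}$ for small $\varepsilon_1$. Every iteration starts from norm at most $Lp^{-3}$, so (C-4) holds.

The overlap at the start of this stage is at least $\underline m$ with probability $1/2-o(1)$, and at most $-\underline m$ with probability $1/2-o(1)$. For even $U$, replacing $\theta_*$ by $-\theta_*$ leaves $\mu_*$ unchanged, so both cases succeed. Choosing $L$ with $(1-4/L^2)^{U/2}\ge1-\varepsilon$ completes the proof. ∎

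### A.5 Proof of Theorem 3

Choose $L\ge3$ as at the end of A.4, and use (14) with $\rho=\rho_0$. For a small $\varepsilon_1>0$, put
$$\ell:=p^{(\kappa-1-\varepsilon_1)/2},\qquad\delta:=\ell^U/\log p,\qquad\chi:=(\delta/\ell)^2,\qquad T:=\lceil\chi^{-1}\log^2p\rceil .$$
Then $T\le(p/b)^{U-1}p^\varepsilon$ for small $\varepsilon_1$. Write $\vartheta_t=y_t\theta_*+\vartheta_t^\perp$ and $Y_t:=y_t/\ell$. We condition on $\|\vartheta_0^\perp\|\ge3/4$, which has probability $1-o(1)$. Let $\tau'$ be the minimum of $\tau$, $T$, and the first time with $\|\vartheta_t^\perp-\vartheta_0^\perp\|>1/4$. Before time $\tau'$, we have $1/2\le\|\vartheta_t\|\le L$. As in Lemma 4, we may ignore the projection.

**(i) The component along $\theta_*$.** By Proposition 1, conditionally on the past and for $t<\tau'$, the increment $\Delta Y:=Y_{t+1}-Y_t$ satisfies
$$\mathbb E\,\Delta Y=\chi\{\lambda Y_t^{U-1}\log p+o(1)\},\qquad\mathbb E(\Delta Y)^2\le C\chi,\qquad\mathbb E|\Delta Y|^3\le C\chi^{3/2}.$$
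Since $r=1$, (2) shows that $\mathbb E[\langle\Gamma,\theta_*\rangle\mid X_{\rm fix}]$ differs from $WA$ by $O(|y_t|)$ in $L^2$. Also $\mathbb E(WA)^2\ge c$, because $\|\vartheta_t\|\ge1/2$. Hence $\mathbb E(\Delta Y)^2\ge c\chi$ whenever $|Y_t|\le1$.

Define $V$ by $V(0)=0$ and
$$V'(Y)=-(\pi_U+\tanh Y)(1+Y^2)^{(3-U)/2},$$
where $\pi_U=2$ for odd $U$ and $\pi_U=0$ for even $U$. The first three derivatives of $V$ are bounded, and $|V(Y)|\le C\log(2+|Y|)$ because $U\ge4$. As $V''(0)=-1$, there is $\bar Y\in(0,1]$ with $V''\le-1/2$ on $[-\bar Y,\bar Y]$. Moreover, $Y^{U-1}V'(Y)\le0$ everywhere, and $Y^{U-1}V'(Y)\le-c(1+Y^2)$ for $|Y|\ge\bar Y$.

We apply Taylor's formula, using the second-order term for $|Y_t|\le\bar Y$ and the drift term otherwise. For $t<\tau'$, this gives
$$\mathbb E[V(Y_{t+1})-V(Y_t)\mid\text{past}]\le-c\chi(1+Y_t^2).$$
Since $\mathbb E|Y_{\tau'}|\le\ell^{-1}+CT$ is polynomial in $p$, Jensen's inequality gives $\mathbb E|V(Y_{\tau'})|\le C\log p$. Summing over $t$, we obtain
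$$\chi\,\mathbb E\sum_{t<\tau'}(1+Y_t^2)\le C\log p.\tag{16}$$
In particular, $\mathbb P(\tau'=T)\le C/\log p$.

**(ii) The orthogonal component.** By (2), the part of $\Gamma$ orthogonal to $\theta_*$ has mean zero and second moment at most $Cp(1/b+y_t^2)$. By (16), the martingale part of $\vartheta_{\tau'}^\perp-\vartheta_0^\perp$ has second moment at most
$$Cp\,\delta^2\,\mathbb E\sum_{t<\tau'}\Big(\frac1b+\ell^2Y_t^2\Big)\le C\Big(\frac{p\ell^2}b+p\ell^4\Big)\log p\le Cp^{-\varepsilon_1}\log p,$$
where we used $\kappa\le1/2$. The terms $\delta\mathcal E$ have expected total norm at most $C\delta T\sqrt p\,\rho_0^U=o(1)$.

By (i) and (ii), with probability $1-o(1)$ we have $\tau'=\tau<T$ and $\|\vartheta_\tau^\perp\|\le2$. Thus $|m_\tau|\ge\sqrt{1-4/L^2}$, which proves the theorem for even $U$.

For odd $U$, the drift $\delta\lambda y_t^{U-1}$ is nonnegative, and the martingale part of $y_{\tau'}$ has second moment at most $C\delta^2T=o(1)$. Hence $y_{\tau'}\ge-2$ with probability $1-o(1)$. Since $|y_\tau|\ge\sqrt{L^2-4}>2$, we conclude that $m_\tau>0$. ∎
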